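# Sharp Approximation Exponents for Ensembles of Max-Affine Metamodels with Two Decision Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex metamodels are often built by averaging many functions, each a maximum of at most $K$ hyperplanes. We ask how accurate such an ensemble can be when the number of members is unlimited. For strongly convex objectives of two decision variables with Hölder smoothness $2<\alpha<5/2$, we show that the worst-case error is $K^{-\alpha/\gamma+o(1)}$, where $\gamma=\max\{12-5\alpha,\,5-2\alpha\}$. The exponent therefore has a phase transition at $\alpha=7/3$. The worst-case regret from optimizing the ensemble under added linear costs is $K^{-2(\alpha-1)/\gamma+o(1)}$. For each $\alpha$, one explicit objective gives both lower bounds for every $K$. On this objective, the bagged semi-convex estimator of Hannah, Powell and Dunson, with $O(\log n)$ hyperplanes per member, converges at best as a power of $1/\log n$.

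**Key words.** convex regression; ensemble methods; lower bounds; max-affine approximation; metamodeling

**AMS subject classifications.** 41A25, 41A29, 52A41, 62G08, 90C15

## 1. Introduction

A metamodel replaces an unknown objective by a fitted function that is easy to minimize. Hannah, Powell and Dunson [13] study objectives $F(x\mid s)$ that are convex in a decision $x$ and depend on an observed state $s$. Their method, Kernelized Convex Adaptive Partitioning (K-CAP), fits a maximum of $O(\log n)$ hyperplanes to $n$ weighted observations. The minimizer of one such fit is unstable, so they average randomized fits. At a given state, the result has the form

$$
g(x)=\frac1M\sum_{m=1}^M\ \max_{k=1,\dots,K}\big(a_{mk}+b_{mk}\cdot x\big). \tag{1.1}
$$

They give conditions for consistency of K-CAP, without a rate.

Any rate is limited by what (1.1) can represent. With two decision variables, a single maximum of $K$ hyperplanes approximates a smooth, strongly convex function with error of order $1/K$. An ensemble can do much better: every convex quadratic is a limit of ensembles with $K=2$. Since $M$ is unrestricted, counting parameters or linear regions gives no lower bound. Upper bounds are also delicate, because members can be added but never subtracted.

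We determine the exponent of the best possible rate in two variables. For strongly convex objectives of Hölder smoothness $\alpha$, it is as follows, up to a factor $K^{o(1)}$.

| Smoothness | Worst-case error | Worst-case regret |
|---|---|---|
| $2<\alpha\le 7/3$ | $K^{-\alpha/(12-5\alpha)}$ | $K^{-2(\alpha-1)/(12-5\alpha)}$ |
| $7/3\le\alpha<5/2$ | $K^{-\alpha/(5-2\alpha)}$ | $K^{-2(\alpha-1)/(5-2\alpha)}$ |

The two regimes come from different constraints on the creases of a max-affine function. Above $7/3$, the binding constraint is how often they can turn. Below $7/3$, it also matters how far convexity allows them to turn.

This paper provides 1) an explicit objective on which no ensemble beats these rates, 2) a construction that attains the exponents for every objective in the class, and 3) the resulting limits on bagged K-CAP and on the choice of partition size. Section 2 discusses earlier work, Section 3 states the theorems, Section 4 applies them, and Section 5 lists open questions. The proofs are in the appendices.

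## 2. Related Literature

We review work on max-affine models and on sums of simple convex objects.

**2.1. Max-Affine Regression.** Convex adaptive partitioning is due to Hannah and Dunson [12], who also introduced its ensemble versions and gave consistency conditions for fixed $M$ [11]. For a single max-affine function of $p$ variables, the approximation order $K^{-2/p}$ goes back to Dudley [7] and Bronshtein and Ivanov [5]. Balázs, György and Szepesvári [3] use this order to construct near-optimal estimators. Park and Kim [16] obtain the sharp order $K^{-1/p}$ for gradients. The corresponding lower bounds concern one maximum and do not pass to averages.

**2.2. Sums of Simple Convex Functions.** Through support functions, ensembles in two variables correspond to Minkowski sums of polytopes in $\mathbb R^3$ with at most $K$ vertices each. Shephard [18] showed that such sums are not dense among convex bodies; see also Firey and Grünbaum [9]. That result is qualitative. Bakaev and Yehudayoff [2] give quantitative obstructions to approximating a simplex by few rounds of sums and convex hulls, for depths below the logarithm of the dimension. Houska, Müller and Villanueva [14] construct Minkowski classes that are dense to a prescribed accuracy. These works do not relate the complexity of the summands to the smoothness of the target.

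When signed weights are allowed, two hyperplanes per term suffice for arbitrary accuracy [4]. The value $5/2$ is the familiar critical smoothness $(p+3)/2$ for signed sums of bounded total weight [1]. For the nonnegative sums (1.1), to our knowledge the exponent in $K$ was not known for any $\alpha\in(2,5/2)$.

Our proofs borrow three classical tools: van der Corput's method for oscillatory integrals [19], decomposition into angular frequency sectors [17, 6], and the telegraph process of Goldstein [10] and Kac [15].

## 3. Ensemble Approximation

**3.1. Setting.** We fix the state and drop it from the notation. Let $\mathcal X=[-1,1]^2$, write $x=(y,t)$, and put $q(x)=|x|^2/2$. Let $\mathcal M_K$ be the set of maxima of at most $K$ affine functions, and let $\mathcal E_K$ be the set of finite averages of members of $\mathcal M_K$. Then $\mathcal E_K$ is a convex cone.

We consider objectives that satisfy the following assumptions.

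- **S1.** $\|f\|_{C^\alpha(\mathcal X)}\le R$, where $2<\alpha<5/2$.
- **S2.** $\nabla^2 f\succeq\mu I$ on $\mathcal X$, where $\mu>0$.

The norm in S1 is the sum of the suprema of $|f|$, $|\nabla f|$ and $\|\nabla^2f\|$, and the $(\alpha-2)$-Hölder seminorm of $\nabla^2 f$. Assumption S2 cannot be weakened to convexity; see Remark A.3.

To measure the quality of decisions, we add a linear cost, such as the purchase cost in an inventory problem. For $b\in\mathbb R^2$, let $\hat x$ minimize $g(x)-b\cdot x$ over $\mathcal X$, and define

$$
\operatorname{Reg}_{f,g}(b)=f(\hat x)-b\cdot\hat x-\min_{x\in\mathcal X}\{f(x)-b\cdot x\}.
$$

The minimizer $\hat x$ is unique for almost every $b$. Otherwise we take the one with the largest regret.

**3.2. Approximation Rates.** Throughout,

$$
\gamma=\max\{12-5\alpha,\ 5-2\alpha\}\in(0,2).
$$

**Theorem 3.1.** *Let $2<\alpha<5/2$ and $0<\kappa\le1/2$. There are a function $f$ with $\|f-q\|_{C^\alpha(\mathcal X)}\le\kappa$ and a constant $c>0$ such that, for every $K\ge1$ and every $g\in\mathcal E_K$,*

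$$
\int_{\mathcal X}|f-g|\ge cK^{-\alpha/\gamma},
\qquad
\int_{[-1,1]^2}\operatorname{Reg}_{f,g}(b)\,db\ge cK^{-2(\alpha-1)/\gamma}.
$$

**Theorem 3.2.** *Suppose that $f$ satisfies S1 and S2, and let $\epsilon>0$. For every $K\ge1$ there is $g\in\mathcal E_K$ such that*

$$
\sup_{\mathcal X}|f-g|\le CK^{-\alpha/\gamma+\epsilon},
\qquad
\sup_{b\in\mathbb R^2}\operatorname{Reg}_{f,g}(b)\le CK^{-2(\alpha-1)/\gamma+\epsilon},
$$

*where $C$ depends only on $\alpha,R,\mu$ and $\epsilon$.*

Call the class defined by S1 and S2 *nondegenerate* if it contains a $C^\alpha$ neighborhood of $q$. For such a class, the theorems identify the worst-case exponent in every $L^r$ norm, $1\le r\le\infty$.

**3.3. Origin of the Two Regimes.** The proofs compare two quantities. One is the number of hyperplanes. The other is the size $\theta$ of a Hessian perturbation of $q$ at wavelength $\delta$. Up to small losses, we show that representing every such perturbation takes

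$$
K\approx\max\{\theta^2/\delta,\ \theta^5/\delta^2\} \tag{3.1}
$$

hyperplanes per member, for $\sqrt\delta\le\theta\ll1$. Smoothness $\alpha$ allows $\theta=\delta^{\alpha-2}$, which turns (3.1) into $K\approx\delta^{-\gamma}$.

For the lower bound, we use a wave with curved fronts. A crease must turn repeatedly to follow these fronts, and we bound its turning through the areas of subdifferentials.

For the upper bound, we realize the perturbation as the density of a random polygonal crease. The first term of (3.1) counts its vertices. When $\theta>\delta^{1/3}$, the crease turns too much for this construction to work across the whole domain. We then build the model on smaller cells, which produces the second term.

## 4. Applications

**4.1. Bagged K-CAP.** Theorem 3.1 holds for every ensemble, so it holds for every realization of the data. Call a procedure *equivariant* if subtracting $b\cdot x_i$ from each response subtracts $b\cdot x$ from its output. Procedures that use the responses only through unique least squares fits, their residuals and comparisons of fitted hyperplanes have this property.

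**Corollary 4.1.** *Let $f$ be the function in Theorem 3.1. Suppose that a procedure returns a member of $\mathcal E_{K_n}$ at each state.*

1. *If $F(x\mid s)=f(x)$, its $L^1(\mathcal X)$ error is at least $cK_n^{-\alpha/\gamma}$ at every state and for every dataset.*
2. *Suppose also that the procedure is equivariant, and that $F(x\mid s)=f(x)-b\cdot x$, with design and additive noise that do not depend on $b$. Then the expected suboptimality of its minimizer, averaged over $b\in[-1,1]^2$, is at least $cK_n^{-2(\alpha-1)/\gamma}$.*

These objectives satisfy the smoothness assumption A1 of [13]. With the partition size $K_n=O(\log n)$ adopted there, the error is at least $c(\log n)^{-\alpha/\gamma}$. This holds for every bandwidth, resampling scheme and ensemble size, even without noise. Part 1 extends to more than two decision variables: add a quadratic in the other coordinates and apply Theorem 3.1 on parallel planes.

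**4.2. Choosing a Partition Size.** The theorems also determine how large the members must be for an ensemble to lose nothing statistically.

**Corollary 4.2.** *Fix a state, and let the objective at that state range over a nondegenerate class defined by S1 and S2. Suppose that some estimator has worst-case expected $L^1(\mathcal X)$ error at most $r_n$, where $0<r_n\to0$. For every $\epsilon>0$, an estimator with values in $\mathcal E_{K_n}$, $K_n=\lceil r_n^{-\gamma/\alpha-\epsilon}\rceil$, has worst-case expected error $O(r_n)$. Conversely, error $O(r_n)$ requires $K_n\ge cr_n^{-\gamma/\alpha}$.*

For example, at $\alpha=7/3$ an ensemble needs $r_n^{-1/7+o(1)}$ hyperplanes per member. A single max-affine function needs order $r_n^{-1}$.

## 5. Conclusions and Future Directions

For strongly convex objectives of two variables and smoothness $2<\alpha<5/2$, averaging improves polynomially on a single max-affine fit, and we have found the exact exponent. The improvement cannot make up for a logarithmic partition size.

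Three questions remain. We do not know whether the factor $K^\epsilon$ in Theorem 3.2 can be removed. We have not determined the smallest $M$ that attains the rate, or whether resampling can produce such an ensemble. Finally, our construction treats creases as paths of a Markov process, which is specific to two variables. We do not determine the exponents in higher dimensions.

## Appendix A. Proof of Theorem 3.1

A *polygon* is a continuous, piecewise affine function of one variable with finitely many breakpoints. Its truncated turning is

$$
T_\theta(h)=\sum_y\min\{|h'(y+)-h'(y-)|,\ \theta\}.
$$

Second derivatives of piecewise affine functions are understood as measures.

**Lemma A.1.** *Let $g\in\mathcal M_K$ be 1-Lipschitz on $\mathbb R^2$. There are polygons $h_\beta$, indexed by almost every $\beta$ in an interval $I\subset[-1,1]$, such that*

$$
\int w\,\partial_t^2g=\int_I\int w(y,h_\beta(y))\,dy\,d\beta
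$$

*for all continuous $w$ of compact support, and*

$$
\int_IT_\theta(h_\beta)\,d\beta\le C\min\{K\theta,\sqrt{K\theta}\}\qquad(\theta>0).
$$

*Proof.* Discard redundant pieces, and let $I$ be the interval spanned by the $t$-slopes of those that remain. For $\beta\in I$ different from these slopes, let $h_\beta(y)$ be the unique minimizer of $t\mapsto g(y,t)-\beta t$. Its graph is the set where the maximum of the pieces with $t$-slope above $\beta$ equals the maximum of the others. Hence $h_\beta$ is a polygon.

For fixed $y$, the set of $\beta$ with $h_\beta(y)=t$ has length equal to the jump of $\partial_tg$ at $(y,t)$. This proves the identity.

Each breakpoint of $h_\beta$ lies at a point where the subdifferential $P$ of $g$ is two-dimensional. These sets $P$ have disjoint interiors, lie in the unit disk, and have their corners among the at most $K$ gradients of $g$. Summing their interior angles shows that there are at most $2K$ of them.

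Fix $P$, and write its section at height $\beta$ as $[b_-(\beta),b_+(\beta)]$. The width $\ell=b_+-b_-$ is concave on an interval of length $J\le2$. The two creases that $h_\beta$ follows at this point are normal to the two sides of $P$ at height $\beta$. Their slopes are therefore $-b_\pm'(\beta)$, and $h'_\beta$ jumps by $|\ell'(\beta)|$ in absolute value.

By concavity, $\int|\ell'|\le2\max\ell\le4|P|/J$. Thus the contribution of $P$ is at most

$$
\min\{4|P|/J,\ \theta J\}\le2\min\{\theta,\sqrt{\theta|P|}\}.
$$

Sum over $P$, using $\sum|P|\le\pi$ and the Cauchy–Schwarz inequality. ∎

Fix a nonzero real function $\chi\in C_c^\infty(-1/2,1/2)$. For $0<\delta\le\theta^2\le1$, put $L=\delta/\theta^2$ and

$$
w_{\delta,\theta}(y,t)=\chi(t)\sum_{\substack{l\in\mathbb Z\\ |l|\le(1/L-1)/2}}\chi(y/L-l)\cos\left(\frac1\delta\Big(t-\frac{(y-lL)^2}{2L}\Big)\right). \tag{A.1}
$$

There are between $1/(3L)$ and $1/L$ terms. They have disjoint supports in $Q_0=[-1/2,1/2]^2$. Since $L\ge\delta$, derivatives of order $j$ are bounded by $C_j\delta^{-j}$, uniformly in $\theta$.

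**Lemma A.2.** *For every polygon $h$,*

$$
\Big|\int w_{\delta,\theta}(y,h(y))\,dy\Big|\le C\big(\theta+L\,T_\theta(h)\big).
$$

*Proof.* Work on one interval $|y-lL|<L/2$, and let $T$ be the truncated turning there. The contribution of this interval is the real part of $\int ae^{i\Phi/\delta}$, where

$$
a(y)=\chi(h(y))\chi(y/L-l),\qquad \Phi(y)=h(y)-\frac{(y-lL)^2}{2L}.
$$

Put $u=\Phi'$. Between breakpoints, $u'=-1/L$.

Let $\omega(z)=\min\{\theta^{-2},z^{-2}\}$, and let $\Omega$ be a primitive of $\omega$. The range of $\Omega$ has length $4/\theta$, so the jumps of $\Omega(u)$ have total size at most $4T/\theta^2$. Between jumps, $\Omega(u)$ decreases at rate $\omega(u)/L$. Hence

$$
\frac1L\int\omega(u)\,dy\le\frac4\theta+\frac{4T}{\theta^2}. \tag{A.2}
$$

Set $n(z)=z\omega(z)$. Then $|n|\le1/\theta$, $|n'|=\omega$ almost everywhere, and $0\le1-zn(z)\le\theta^2\omega(z)$. Write $1=(1-un(u))+un(u)$ and integrate the second term by parts. This gives

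$$
\Big|\int ae^{i\Phi/\delta}\Big|\le C\theta^2\int\omega(u)\,dy+\delta\operatorname{Var}\big(a\,n(u)\big).
$$

We have $|a'|\le C(|u|+1/L)$, so $\int|a'n(u)|\le C/\theta$. The variation of $n(u)$ is at most that of $\Omega(u)$. By (A.2) and $\theta^2L=\delta$, the contribution of the interval is at most $C\delta(1/\theta+T/\theta^2)$. Summing over at most $1/L$ intervals completes the proof. ∎

*Proof of Theorem 3.1.*

**Step 1: a functional that is nonnegative on ensembles.** Fix a nonnegative $\chi_0\in C_c^\infty((-1,1)^2)$ that equals one on $Q_1=[-3/4,3/4]^2$. Let $g\in\mathcal M_K$. Its Hessian is positive semidefinite, so two applications of Poincaré's inequality give an affine $l$ with

$$
\|g-l\|_{L^1(Q_1)}\le C\int\chi_0\,\Delta g .
$$

The Lipschitz constant of a convex function on $Q_0$ is at most a constant times its $L^1(Q_1)$ norm [8, §6.3]. Delete the pieces of $g-l$ that are not active on an open subset of $Q_0$. The function is unchanged on $Q_0$, and its global Lipschitz constant is now at most $C\int\chi_0\Delta g$. Lemmas A.1 and A.2 give

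$$
\Big|\int w_{\delta,\theta}\,\partial_t^2g\Big|\le C\Big(\theta+\frac{\delta}{\theta^2}\min\{K\theta,\sqrt{K\theta}\}\Big)\int\chi_0\,\Delta g .
$$

Consequently there is a constant $C_0$ such that, whenever $K\le\max\{\theta^2/\delta,\theta^5/\delta^2\}$,

$$
\mathcal L_{\delta,\theta}(g):=C_0\theta\int\chi_0\,\Delta g-\int w_{\delta,\theta}\,\partial_t^2g\ \ge\ 0. \tag{A.3}
$$

By linearity, (A.3) holds for every $g\in\mathcal E_K$.

**Step 2: the example.** Let $\delta_j=2^{-j}$, $\theta_j=\nu\delta_j^{\alpha-2}$ and $w_j=w_{\delta_j,\theta_j}$. Define

$$
f=q-\eta\sum_{j\ge j_0}\delta_j^\alpha w_j. \tag{A.4}
$$

We choose $\eta>0$, then $\nu\in(0,1]$, and then $j_0$. Because $\alpha<5/2$, the requirement $\delta_j\le\theta_j^2$ holds once $j_0$ is large.

The derivative bounds for (A.1), together with

$$
\sum_j\delta_j^{\alpha-2}\min\{1,r/\delta_j\}\le Cr^{\alpha-2},
$$

bound the $C^\alpha$ norm of the series independently of $\nu$ and $j_0$. Choose $\eta$ so that $\|f-q\|_{C^\alpha}\le\kappa$.

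For large $j$ we have $\int(\partial_tw_j)^2\ge c\delta_j^{-2}$, with $c$ independent of $\nu$. Repeated integration by parts in $t$ gives

$$
\Big|\int w_j\Big|\le C2^{-j},\qquad
\Big|\int w_j\,\partial_t^2w_i\Big|\le C2^{-\max(i,j)}\quad(i\ne j).
$$

Writing $\mathcal L_j=\mathcal L_{\delta_j,\theta_j}$, we obtain

$$
\mathcal L_j(f)\le(C\nu-c\eta)\delta_j^{\alpha-2}+C\delta_j.
$$

Taking $\nu$ small and $j_0$ large makes $\mathcal L_j(f)\le-c'\delta_j^{\alpha-2}$ for all $j\ge j_0$, with $c'>0$.

Given $K$, take the least $j\ge j_0$ with $K\le\nu^5\delta_j^{-\gamma}$. Then (A.3) applies, and $\delta_j\ge cK^{-1/\gamma}$. Every $g\in\mathcal E_K$ therefore satisfies $\mathcal L_j(g-f)\ge c'\delta_j^{\alpha-2}$. Moving two derivatives, or one derivative, onto the test functions gives

$$
\int_{\mathcal X}|g-f|\ge c\delta_j^\alpha,\qquad
\int_{\operatorname{supp}\chi_0}|\nabla g-\nabla f|\ge c\delta_j^{\alpha-1}. \tag{A.5}
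$$

The first inequality proves the first claim.

**Step 3: regret.** We have $\frac12I\preceq\nabla^2f\preceq\frac32I$ on $\mathbb R^2$, and $\nabla f$ is the identity outside $Q_0$. Thus $\nabla f$ is a bi-Lipschitz bijection of $\mathcal X$.

For $z\in\mathcal X$, let $\hat z$ minimize $g(x)-\nabla f(z)\cdot x$ over $\mathcal X$. Put $D(z)=|\hat z-z|$, and set $D=0$ outside $\mathcal X$. Strong convexity gives $\operatorname{Reg}_{f,g}(\nabla f(z))\ge D(z)^2/4$. It suffices to bound $\int D^2$ from below.

Let $x\in\operatorname{supp}\chi_0$ be a point where $e=\nabla g(x)-\nabla f(x)$ exists and is nonzero. Put $d=\min\{1,|e|\}$. For a small constant $c_1$, consider the disk of radius $c_1d$ centered at $x+2c_1d\,e/|e|$. This disk lies in $\mathcal X$. For $z$ in the disk, the vector $e'=\nabla g(x)-\nabla f(z)$ satisfies $|e'-e|\le5c_1d$. Hence

$$
\frac{e'}{|e'|}\cdot(z-x)\ge c_1d-30c_1^2d\ge\frac{c_1d}{2}.
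$$

Convexity of $g$ and optimality of $\hat z$ give $e'\cdot(\hat z-x)\le0$. So $D\ge c_1d/2$ throughout the disk.

If $|e|\ge1$ for some such $x$, then $\int D^2\ge c$ and we are done. Otherwise $|\nabla g-\nabla f|$ is bounded almost everywhere on $\operatorname{supp}\chi_0$ by a constant times the Hardy–Littlewood maximal function of $D$. The maximal operator is bounded on $L^2$, so (A.5) gives $\int D^2\ge c\delta_j^{2(\alpha-1)}$. ∎

**Remark A.3.** Fix a small $\eta$ and a much smaller $\theta$, and take $\delta=\theta^{5/2}K^{-1/2}$. The function $\delta^{\alpha-2}(q-\eta\delta^2w_{\delta,\theta})$ is convex, with $C^\alpha$ norm bounded uniformly in $K$. The computation in Step 2 shows that its distance from $\mathcal E_K$ is at least $cK^{-\alpha/2}$. Since $\gamma<2$, Theorem 3.2 fails if $\mu=0$ is allowed.

## Appendix B. Proof of Theorem 3.2

Fix $0<\epsilon\le(\alpha-2)/20$, let $K$ be large, and put $A=K^\epsilon$. Constants may depend on $\alpha$ and $\epsilon$. A quantity is *negligible* if it is $O(K^{-j})$ for every $j$.

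Let $\overline{\mathcal E}_N$ be the closure of $\mathcal E_N$ in $C(\mathcal X)$. This cone contains the mean of every bounded random member of $\mathcal M_N$. For $N\ge2$ it contains every convex quadratic, because on a bounded interval $z^2$ is a positive integral of hinges plus an affine function.

We say that $u$ has *cost* $(\lambda,N)$ if $u+\lambda q$ is within a negligible uniform distance of $\mathcal E_N$ on $\mathcal X$. When functions are added, the values of $\lambda$ add, while only the largest value of $N$ matters. The *spectrum* of a bounded function is the support of its distributional Fourier transform. All functions below are real.

### B.1. Constructions on a fixed grid

**Lemma B.1.** *Let $0<\sigma\le\rho\le1$. If $u$ is bounded and has spectrum in $\{|\xi_y|\le1/\sigma,\ |\xi_t|\le1/\rho\}$, then*

$$
u+C\sigma^{-2}\|u\|_\infty\,q\in\overline{\mathcal E}_{C\rho^{-2}}.
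$$

*Proof.* Let $V$ interpolate $z^2/2$ linearly on $2\rho\mathbb Z$, so that its slope jumps by $2\rho$ at each node. Let $\phi(y,t)=(\rho\sigma-\rho|y|-\sigma|t|)_+$. For any $\iota_z\in\{0,1\}$, the function

$$
V(y)+V(t)+\sum_{z\in2\rho\mathbb Z^2}\iota_z\,\phi(x-z)
$$

is convex. Indeed, the supports of the pyramids have disjoint interiors, and their concave creases lie on grid lines and have jumps at most $2\rho$. Every translate of this function has $O(\rho^{-2})$ pieces on $\mathcal X$.

Translate the grid uniformly over a period. Include the pyramid at the resulting location $z$ with probability $\frac12+v(z)$, where $|v|\le\frac12$. Since $\int\phi=\frac23\rho^2\sigma^2$, the mean is

$$
q+\tfrac16\sigma^2\,v*\phi_1+\text{an affine function},\qquad \phi_1=\phi\Big/\!\int\phi .
$$

On the given frequency rectangle, $\hat\phi_1\ge\cos1$. After rescaling to $\sigma=\rho=1$, its reciprocal agrees near the rectangle with a fixed smooth function of compact support. Hence $u=u'*\phi_1$ with $\|u'\|_\infty\le C\|u\|_\infty$. Take $v=u'/(2\|u'\|_\infty)$ and multiply by a positive constant. ∎

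**Lemma B.2.** *Let $0<\rho\le1$. Suppose that $|\partial_y^i\partial_t^jr|\le C_j\rho^{2-i-j}$ on $\mathbb R^2$ for $i\in\{0,2\}$ and all $j\ge0$. Then $r$ has cost $(CA^2,CA^2\rho^{-2})$.*

*Proof.* Apply a smooth low-pass filter in $t$ with cutoff $A/\rho$. The error is $O(A^{-j})$ for every $j$, so it is negligible. Decompose the result dyadically in the $y$-frequency.

The part with $|\xi_y|\le A/\rho$ has size $O(\rho^2)$. By Lemma B.1, it has cost $(CA^2,CA^2\rho^{-2})$. For $m\ge1$, the part at scale $\sigma=2^{-m}\rho/A$ has size $O(\sigma^2)$, because $\partial_y^2r$ is bounded. It has cost $(C,CA^2\rho^{-2})$. Keep the parts with $m\le A$; the sum of the others is negligible. ∎

### B.2. A decomposition into directions

Write $X_a=\partial_y+a\partial_t$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Put

$$
\Gamma(B)=\{1/B\le|\xi_t|\le B,\ |\xi_y|\le B|\xi_t|\}.
$$

**Lemma B.3.** *Let $1\le\Lambda\le K^{1/\gamma}$. There is a finite set of indices $\tau$, with slopes $|a_\tau|\le C$ and widths $\theta_\tau\in[\Lambda^{-2},\Lambda^{-1}]$ satisfying $\sum_\tau\theta_\tau\le C$, that has the following property. Put $S=2+\max|a_\tau|$. Every $u$ with $|u|\le1$ and spectrum in $\Gamma(10)$ can be written as $\sum_\tau u_\tau$, with functions $m_\tau$ such that*

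1. *$|X_{a_\tau}^i\partial_t^ju_\tau|\le\theta_\tau^im_\tau$ for $i+j\le3$;*
2. *$m_\tau\le CA\Lambda\theta_\tau$;*
3. *$\int_I\sum_\tau\theta_\tau m_\tau\le C|I|/\Lambda$ for every segment $I$ of length at least $\Lambda^2$ that is vertical or has slope $S$.*

*Proof.* Use the widths $\theta_n=\max\{\Lambda^{-1}A^{-n},\Lambda^{-2}\}$, and stop at the first $n_*$ with $\theta_{n_*}=\Lambda^{-2}$. The number of stages is bounded in terms of $\alpha$ and $\epsilon$, so constants may grow from one stage to the next.

**Filters.** At stage $n$ we have a bounded remainder $u_n$ with spectrum in $\Gamma(B_n)$. Initially $u_0=u$ and $B_0=10$. Write $\theta=\theta_n$.

Choose a smooth real $\psi$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\psi(\cdot+l)^2=1$. Choose an even $\psi_n\in C_c^\infty(\mathbb R\setminus\{0\})$ that equals one near $[1/B_n,B_n]$. For $a\in\theta\mathbb Z$ with $|a|\le B_n+2$, define

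$$
\hat\varphi_a(\xi)=\psi\big((\xi_y/\xi_t+a)/\theta\big)\,\psi_n(\xi_t).
$$

These multipliers are supported in some $\Gamma(B_{n+1})$, and $u_n=\sum_a\varphi_a*\varphi_a*u_n$. Moreover $\varphi_a(y,t)=\theta\,\varphi(\theta y,t-ay)$ for a Schwartz function $\varphi$ that depends only on $n$. Thus

$$
|X_a^i\partial_t^j\varphi_a|\le C\theta^ik_a\quad(i+j\le3),\qquad
k_a(y,t)=\theta\langle(\theta y,t-ay)\rangle^{-6}, \tag{B.1}
$$

and $\|k_a\|_1\le C$.

**Local energy.** Let $T$ be the operator $v\mapsto(\varphi_a*v)_a$. Its multipliers have bounded overlap, so their derivatives of order $j\le2$ have $\ell^2$ norm $O(\theta^{-j})$. By Plancherel's theorem and the product rule, $T$ and $T^*$ are bounded on $L^2$ with weight $\langle\theta(x-x_0)\rangle^4$, uniformly in $x_0$. By duality, both are also bounded with the reciprocal weight. They are therefore bounded for the norm

$$
\|v\|_\theta^2=\sup_{x_0}\ \theta^2\int|v(x)|^2\langle\theta(x-x_0)\rangle^{-4}dx .
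$$

This expression is comparable to the largest average of $|v|^2$ over a disk of radius $1/\theta$. In particular, $\|v\|_{\theta'}\le C\|v\|_\theta$ when $\theta'\le\theta$.

**Thresholding.** Put $c_a=\varphi_a*u_n$. For $n<n_*$, set $e_a=c_a\mathbf 1\{|c_a|>\Lambda\theta\}$. For $n=n_*$, set $e_a=c_a$. With $\tau=(n,a)$, define

$$
u_\tau=\varphi_a*e_a,\qquad m_\tau=Ck_a*|e_a|,\qquad u_{n+1}=\sum_a\varphi_a*(c_a-e_a).
$$

Then $u=\sum u_\tau$, and property 1 follows from (B.1). By induction, $\|u_n\|_{\theta_n}\le C$ and $\|(c_a)_a\|_{\theta_n}\le C$.

At stage zero, $|c_a|\le C=C\Lambda\theta_0$. At a later stage, each filter overlaps in frequency with only $O(1)$ filters of the preceding stage. The coefficients left over from that stage are bounded by $\Lambda\theta_{n-1}$. Hence $|c_a|\le C\Lambda\theta_{n-1}\le CA\Lambda\theta_n$, which proves property 2.

For property 3, we claim that $\sum_a|e_a|$ has average at most $C/(\Lambda\theta)$ on every disk of radius $1/\theta$. For $n<n_*$, this follows from $|e_a|\le c_a^2/(\Lambda\theta)$. For $n=n_*$, there are $O(1/\theta)$ terms, and Cauchy–Schwarz gives the bound $C\theta^{-1/2}=C/(\Lambda\theta)$.

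Now $k_a(x)\le C\theta\langle t-ay\rangle^{-2}\langle\theta x\rangle^{-4}$. Along $I$, the function $t-ay$ changes at a rate bounded below. Therefore

$$
\int_Ik_a(x-x')\,dx\le C\theta\,\langle\theta\operatorname{dist}(x',I)\rangle^{-4}.
$$

Since $|I|\ge1/\theta$, integrating against $\sum_a|e_a(x')|$ gives $\int_I\sum_am_{(n,a)}\le C|I|/(\Lambda\theta)$. Multiply by $\theta$ and sum over the stages. ∎

### B.3. A random crease

Fix $\chi_1\in C_c^\infty((0,1)^2)$ with $\int\chi_1=1$.

**Lemma B.4.** *Let $1\le\Lambda\le K^{1/\gamma}$ and $\Lambda^{-3}\le\delta\le\Lambda^{-2}$. Put $k=1/(\delta\Lambda^2)\in[1,\Lambda]$. Suppose that $|u|\le\delta^2$ and that $u$ has spectrum in $\delta^{-1}\Gamma(10)$. There is a random polygon $h$ on $[0,1]$ such that*

1. *$h(y)$ has density $\varrho(y,t)+\lambda_1^{-1}\partial_t^2(\chi_1u)(y,t)$, where $\varrho$ and $\lambda_1\in[1,CA\Lambda]$ do not depend on $u$;*
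2. *$|h|+|h'|\le C$, and $\mathbb E|h''|\le C\,dy$ as measures on $(0,1)$;*
3. *outside an event of negligible probability, $h$ has at most $CA^2k$ breakpoints and $h'$ has variation at most $CA^2$.*

*Proof.* Apply Lemma B.3 to $\delta^{-2}u(\delta\,\cdot)$ and scale back. Put $v_\tau=\chi_1u_\tau$. Since $\theta_\tau\ge\delta$, the product rule gives

$$
|X_{a_\tau}^i\partial_t^jv_\tau|\le C\theta_\tau^i\delta^{2-i-j}m_\tau\qquad(i+j\le3). \tag{B.2}
$$

Property 3 of Lemma B.3 now applies to segments of length at least one.

**Densities.** We treat $y$ as time and let $h$ move in one of finitely many channels. For each $\tau$, the channels $\tau+$ and $\tau-$ have slopes $a_\tau\pm\theta_\tau$ and weight $\pi_\tau=\theta_\tau/(4\sum_{\tau'}\theta_{\tau'})$ each. A further channel $0$ has slope $S$ and weight $1/2$. Write $a_i$ and $\pi_i$ for the slope and weight of channel $i$.

Let $\lambda=C_1A\Lambda$, with $C_1$ large. Define

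$$
\varrho_i=\pi_i\mathbf 1\{|t-a_iy|\le2S\}+\tilde\varrho_i,\qquad
\tilde\varrho_0=0,\qquad
\tilde\varrho_{\tau\pm}=\mp\frac{X_{a_\tau\mp\theta_\tau}\partial_tv_\tau}{2\theta_\tau\lambda}.
$$

The indicators equal one on the unit square. By (B.2) and Lemma B.3, $|\tilde\varrho_i|\le\pi_i/2$ when $C_1$ is large. Direct calculation gives

$$
\sum_i\tilde\varrho_i=\frac{\partial_t^2(\chi_1u)}{\lambda},\qquad
X_{a_\tau\pm\theta_\tau}\varrho_{\tau\pm}=\mp D_\tau,\qquad
D_\tau=\frac{(X_{a_\tau}^2-\theta_\tau^2\partial_t^2)\partial_tv_\tau}{2\theta_\tau\lambda}. \tag{B.3}
$$

The functions $D_\tau$ are supported in the unit square, and $|D_\tau|\le C\theta_\tau m_\tau/(\delta\lambda)$. On every line that is vertical or has slope $S$, it follows that

$$
\int\sum_\tau|D_\tau|\le\frac{C}{\delta\lambda\Lambda}\le\frac k8 . \tag{B.4}
$$

**The process.** Define fluxes between channels by

$$
J_{\tau+,\tau-}=(D_\tau)_+,\qquad
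J_{\tau-,\tau+}=(-D_\tau)_+,\qquad
J_{\tau\pm,0}=J_{0,\tau\pm}=|D_\tau|/k,
$$

and set all other fluxes to zero. Draw $h(0)$ uniformly from $[-2S,2S]$, and draw the initial channel independently from $(\pi_i)$. In channel $i$, let $h'=a_i$, and jump to channel $i'$ at rate $J_{ii'}/\varrho_i$, evaluated at $(y,h(y))$. The rates are bounded, and we take them to be zero outside the unit square.

The densities $p_i$ of this process satisfy the forward equations

$$
X_{a_i}p_i=\sum_{i'}\Big(\frac{J_{i'i}}{\varrho_{i'}}\,p_{i'}-\frac{J_{ii'}}{\varrho_i}\,p_i\Big).
$$

By (B.3), $p_i=\varrho_i/(4S)$ is a solution, since the fluxes to and from channel $0$ cancel. The solution is unique by Gronwall's inequality along characteristics. This proves property 1 with $\lambda_1=4S\lambda$.

**Turning.** Call a jump between $\tau+$ and $\tau-$ a *flip*. A flip changes the slope by at most $2/\Lambda$, and any other jump changes it by at most $2S$. The density of $\mathbb E|h''|$ at $y$ is therefore at most

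$$
C\Big(\frac1\Lambda+\frac1k\Big)\int\sum_\tau|D_\tau(y,t)|\,dt\le C,
$$

by (B.4) and $k\le\Lambda$. This proves property 2.

In channel $0$, the path follows a line of slope $S$ and leaves it at rate $4\sum|D_\tau|/k$. By (B.4), the probability that it ever leaves is at most $1/2$, wherever it entered. In channel $\tau\pm$, the next jump is a flip with conditional probability at most $k/(k+1)$. So a visit to the nonzero channels contains at least $Ak$ flips with probability at most $2^{-A}$.

Outside an event of probability $O(A2^{-A})$, there are thus $O(A)$ visits, each with at most $Ak$ flips. The variation of $h'$ is then $O(A+A^2k/\Lambda)=O(A^2)$. This proves property 3. ∎

### B.4. From creases to convex functions

**Proposition B.5.** *Let $K^{-1/\gamma}\le\delta\le1$ and $1\le\Lambda\le\delta^{-1/2}$. If $|u|\le\delta^2$ and $u$ has spectrum in $\delta^{-1}\Gamma(10)$, then $u$ has cost*

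$$
\Big(CA^9\Lambda,\ CA^2\max\{\delta^{-1}\Lambda^{-2},\ \delta^{-2}\Lambda^{-5}\}\Big).
$$

*Proof.* Put $\rho=\min\{1,\Lambda^3\delta\}$ and replace $u$ by $\rho^{-2}u(\rho\,\cdot)$. This rescaling preserves $q$ and changes the domain to $\rho^{-1}\mathcal X$. The new wavelength $\delta/\rho$ lies in $[\Lambda^{-3},\Lambda^{-2}]$. So Lemma B.4 applies to every translate of $u$, with $k=\rho/(\delta\Lambda^2)$.

**One cell.** Take $h$ from Lemma B.4, and replace it by zero on the exceptional event. Extend it affinely on $[-1,0]$ and $[1,2]$ so that $h(-1)=h(2)=0$. Let $B$ solve

$$
B''=|h''|\ \text{ on }(-1,2),\qquad B(-1)=B(2)=0.
$$

Both $B$ and $B-h$ are convex on $[-1,2]$. Extend $h$ and $B$ by zero. Choose $H=C_2A^2$ so that $1,|h|,|h'|,|B|$ and $|B'|$ are all at most $H/8$.

Let $Y$ be an independent random variable with a smooth, even density supported in $[-1,1]$. Define three curves and their unperturbed heights by

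$$
(h_1,h_2,h_3)=(Y-H-B,\ h,\ Y+H+B-h),\qquad
(t_1,t_2,t_3)=(Y-H,\ 0,\ Y+H).
$$

Then $-3H/2<h_1<h_2<h_3<3H/2$ and $\sum h_i=\sum t_i$. Hence

$$
G(y,t)=\sum_{i=1}^3\big[(t-h_i(y))_+-(t-t_i)_+\big]
$$

is supported in the cell $[-1,2]\times[-3H/2,3H/2]$.

**Joining the cells.** Tile the plane by translates of this cell under the lattice $3\mathbb Z\times3H\mathbb Z$. Let $V$ be convex and piecewise affine, with unit slope jumps at $3\mathbb Z-1$. Let $U$ be convex and piecewise affine, with unit slope jumps at $\{t_1,t_2,t_3\}+3H\mathbb Z$. To $HV(y)+U(t)$, add one function of the form $G$ in each cell, using the same $Y$ throughout. Call the sum $g$.

We claim that $g$ is convex. Because the curves are ordered,

$$
\sum_{i=1}^3(t-h_i)_+=\max_{0\le j\le3}\ \sum_{i\le j}(t-h_i).
$$

In a horizontal row of cells, $g$ is therefore a maximum of four functions. Up to terms affine in $t$, these are $HV$, $HV+B$, $HV+B-h$ and $HV$, where $B$ and $h$ are concatenated along the row. Each is convex inside a cell. At a cell boundary, the concave jump is at most $H/2$, which $HV$ absorbs. Near the boundaries between rows, $g=HV+U$. Thus $g$ is locally convex, and hence convex.

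Every translate of $g$ has $O(A^2k\rho^{-2})$ pieces on $\rho^{-1}\mathcal X$.

**Averaging.** Translate the whole construction uniformly over a period. In the cell with origin $z$, use the polygon for $u(\cdot+z)$, and call the resulting function $G_z$. We use translates of one decomposition from Lemma B.3, so the laws depend measurably on $z$. Then

$$
\mathbb Eg(x)=Q(x)+\frac1{9H}\int\mathbb EG_z(x-z)\,dz, \tag{B.5}
$$

where $Q$ is a quadratic with Hessian $\operatorname{diag}(H/3,1/H)$.

Put $\Phi(t)=\mathbb E(t-Y)_+$ and $\zeta(t)=t_+-\Phi(t)$. The function $\zeta$ is bounded and supported in $[-1,1]$. Averaging $G$ over $Y$ gives $\zeta(t-h)-\zeta(t)+\Psi$, where

$$
\Psi=\Phi(t+H+B)+\Phi(t-h)+\Phi(t-H-B+h)-\Phi(t+H)-\Phi(t)-\Phi(t-H).
$$

Consider first the terms containing $\zeta$. Use property 1 of Lemma B.4 and integrate by parts twice in $t$. Up to a negligible error from the exceptional event, $\mathbb E[\zeta(t-h(y))-\zeta(t)]$ is a fixed, compactly supported function plus

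$$
\lambda_1^{-1}(v-\Phi''*_tv),\qquad v=\chi_1\,u(\cdot+z).
$$

Here $*_t$ denotes convolution in $t$. The formula also holds for $y\notin[0,1]$, because the laws of $h(0)$ and $h(1)$ in Lemma B.4 do not depend on $u$. Since $\int\chi_1=1$, these terms contribute to (B.5) a constant, a negligible error, and

$$
\frac{u-\Phi''*_tu}{9H\lambda_1}.
$$

By Bernstein's inequality, $|u|+|\partial_y^2u|\le C$. Thus $\Phi''*_tu$ satisfies the derivative bounds of Lemma B.2 at unit scale.

Next consider $\Psi$. It is supported in the cell, and $|\partial_t^j\Psi|\le C_jH$. The chain rule and property 2 of Lemma B.4 give, as measures in $y$ and uniformly in $t$,

$$
\mathbb E|\partial_y^2\partial_t^j\Psi|\le C_jH^2(dy+\mathfrak n),
$$

where $\mathfrak n$ is counting measure on $\{-1,0,1,2\}$. Integration over $z$ turns these atoms into a bounded density. So the contribution of $\Psi$ to (B.5), divided by $H^2$, also satisfies the bounds of Lemma B.2 at unit scale.

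Absorbing the constant into $Q$, we have shown that, up to a negligible error,

$$
\frac{u}{9H\lambda_1}+Q=\mathbb Eg+H^2r,
$$

where Lemma B.2 applies to $r$ once the rescaling is undone. Add the convex quadratic $Hq-Q$ and the multiple of $q$ required by Lemma B.2. Then multiply by $9H\lambda_1$. This shows that $u$ has cost

$$
(CA^2H^3\lambda_1,\ CA^2k\rho^{-2}).
$$

Finally, $A^2H^3\lambda_1\le CA^9\Lambda$, and

$$
k\rho^{-2}=\frac1{\rho\delta\Lambda^2}=\max\{\delta^{-1}\Lambda^{-2},\ \delta^{-2}\Lambda^{-5}\}.\qquad∎
$$

### B.5. Completion of the proof

*Proof of Theorem 3.2.* Constants may now also depend on $R$ and $\mu$.

**Step 1: remove a coarse approximation.** By Whitney's extension theorem, $f$ extends to $\mathbb R^2$ with $C^\alpha$ norm at most $C$. Then $f_1=f-\mu q/2$ is convex on a fixed square $\mathcal X'$ that contains $\mathcal X$ in its interior. Tangent planes on a grid give $g_1\in\mathcal M_K$ with $|f_1-g_1|\le C/K$ on $\mathcal X'$.

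Let $\phi$ be an even, nonnegative mollifier of radius $K^{-1/\alpha}$. Then $g_1*\phi\in\overline{\mathcal E}_K$, and

$$
f_1-g_1*\phi=(f_1-f_1*\phi)+(f_1-g_1)*\phi .
$$

Multiply this difference by a fixed smooth cutoff that equals one on $\mathcal X$ and is supported in the interior of $\mathcal X'$. The product $u$ satisfies

$$
\|u\|_\infty\le CK^{-2/\alpha},\qquad\|u\|_{C^\alpha}\le C,\qquad
f=g_1*\phi+\tfrac\mu2q+u\ \text{ on }\mathcal X .
$$

**Step 2: treat each scale.** Take a Littlewood–Paley decomposition $u=\sum u_\delta$ over $\delta\in\{1,\frac12,\frac14,\dots\}$. The spectrum of $u_1$ lies in $|\xi|\le1$. For $\delta<1$, the spectrum of $u_\delta$ lies in $1/(4\delta)\le|\xi|\le1/\delta$. We have

$$
\|u_\delta\|_\infty\le C\min\{K^{-2/\alpha},\delta^\alpha\}.
$$

For $\delta\ge K^{-1/2}$, apply Lemma B.1 with $\sigma=\rho=\delta$. It shows that $u_\delta$ has cost $(CK^{-2(\alpha-2)/\alpha^2},CK)$.

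For $K^{-1/\gamma}\le\delta<K^{-1/2}$, split $u_\delta$ by smooth angular multipliers into two parts of size $O(\delta^\alpha)$. One has spectrum in $\delta^{-1}\Gamma(10)$, and so does the other after the coordinates are exchanged. Apply Proposition B.5 to each part, divided by $C\delta^{\alpha-2}$, with

$$
\Lambda=\delta^{2-\alpha}A^{-10}.
$$

Our restriction on $\epsilon$ gives $\Lambda\ge1$, and $\alpha<5/2$ gives $\Lambda\le\delta^{-1/2}$. The required multiple of $q$ is $C\delta^{\alpha-2}A^9\Lambda=C/A$. The number of pieces is at most

$$
CA^{52}\max\{\delta^{2\alpha-5},\delta^{5\alpha-12}\}=CA^{52}\delta^{-\gamma}\le CA^{52}K.
$$

**Step 3: sum the scales.** We have treated $O(\log K)$ scales. For large $K$, their multiples of $q$ add up to less than $\mu/2$. Put $u_*=\sum_{\delta<K^{-1/\gamma}}u_\delta$. It follows that there is $g\in\mathcal E_{CK^{1+52\epsilon}}$ for which

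$$
e=\sup_{\mathcal X}|f-u_*-g|
$$

is negligible. Bernstein's inequality gives

$$
\|u_*\|_\infty\le CK^{-\alpha/\gamma},\qquad
\|\nabla u_*\|_\infty\le CK^{-(\alpha-1)/\gamma}.
$$

In particular, $\sup_{\mathcal X}|f-g|\le CK^{-\alpha/\gamma}$.

Fix $b$, and let $x^*$ and $\hat x$ minimize $f-b\cdot x$ and $g-b\cdot x$ over $\mathcal X$. Strong convexity and the optimality of both points give

$$
\frac\mu2|\hat x-x^*|^2\le\operatorname{Reg}_{f,g}(b)\le\|\nabla u_*\|_\infty|\hat x-x^*|+2e.
$$

Hence $\operatorname{Reg}_{f,g}(b)\le CK^{-2(\alpha-1)/\gamma}$, uniformly in $b$.

Since $\epsilon$ can be arbitrarily small, renaming the number of pieces proves the theorem for large $K$. Bounded values of $K$ are covered by taking $g=0$ and enlarging $C$. ∎

## Appendix C. Proofs of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* Part 1 is Theorem 3.1 applied to the output. For part 2, use the same design, noise and internal randomization for every $b$. If the output for $b=0$ is $g$, then the output for $b$ is $g-b\cdot x$. Apply Theorem 3.1 to each realization of $g$ and take expectations. ∎

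*Proof of Corollary 4.2.* Let $\hat f$ be the given estimator. From a fixed countable dense subset of $\mathcal E_{K_n}$, choose the first $g$ whose $L^1$ distance from $\hat f$ is within $r_n$ of the infimum. Then

$$
\|g-f\|_1\le2\|\hat f-f\|_1+\inf_{g'\in\mathcal E_{K_n}}\|g'-f\|_1+r_n.
$$

By Theorem 3.2, the expectation of the right side is $O(r_n)$. For the converse, choose $\kappa$ so small that the function in Theorem 3.1 belongs to the class. ∎
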